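\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Converse Dissipativity Theorems for Population Games:\\ When Is Weighted Contractivity Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arcak and Martins showed that the Nash equilibria of a weighted contractive population game form a globally asymptotically stable set whenever each population follows a Nash stationary, $\delta$-passive learning rule. We prove the converse for irreducible games with at least five strategies per population, under a generic nondegeneracy condition. If no weights make the game contractive, then some rules of this class cycle in that same game, from an open set of initial states. For a single population the converse holds for every $C^1$ game with at least four strategies, and it fails with three. If the rules must also be positively correlated, the exact condition is weighted contractivity along improving directions. We prove this for six or more strategies, under nonintegrability and coupling conditions that almost all matrix and bimatrix games satisfy. We then consider payoff dynamics with exponentially fading memory and an irreducible stationary game. With six or more strategies, convergence for all $\delta$-passive rules and all constant tolls is equivalent to a weighted $\delta$-antipassivity inequality. For positively correlated rules, when strategies may also be duplicated, it is equivalent to a Popov-type inequality. The proofs rest on a realization theorem, which determines the regular periodic trajectories that a $\delta$-passive rule can generate.
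\end{abstract}

\section{Introduction}

Consider several large populations whose members revise their strategies in response to payoffs. In the deterministic description of this process \cite{Sand,PMS}, each population has a learning rule, or evolutionary dynamics model (EDM), that converts the payoffs it observes into the velocity of its state. A payoff mechanism closes the loop by mapping the states of all populations back to payoffs. The analyst often knows the mechanism, which may be a road network, but seldom knows the rules. A prediction that play will settle at Nash equilibria should therefore hold for a whole class of rules. We ask which payoff mechanisms support such a prediction for the class of $\delta$-passive rules.

\subsection{Motivation: congestion games with unequal headways}

Hofbauer and Sandholm \cite{HS} proved that several families of rules converge in contractive games. Fox and Shamma \cite{FS} identified $\delta$-passivity as the property these families share. Arcak and Martins \cite{AM} observed that the storage functions of different populations can be added with arbitrary positive weights. Global asymptotic stability (GAS) of the Nash set then follows if the game is contractive after each population's payoffs are rescaled. They called such games \emph{weighted contractive}.

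Their main example is traffic with regular and autonomous vehicles \cite{MH}. An autonomous vehicle keeps a shorter headway and occupies a fraction $\mu$ of the space of a regular one, and the weights compensate for $\mu$. If $\mu$ varies from road to road, suitable weights generally do not exist. One might blame the Lyapunov function and try state-dependent weights, nonlinear combinations of storage functions, or other supply rates. We will see that, on five or more parallel roads, no method that covers all $\delta$-passive rules can succeed, because some of these rules cycle.

\subsection{Main Contributions and Comparison to Previous Work}

Our main result, Theorem~\ref{thm:main}, is the converse of \cite[Corollary~1]{AM}: the Nash set is GAS under all $\delta$-passive rules only if the game is weighted contractive. It holds for irreducible, nondegenerate games with at least five strategies per population, and for all single-population games with at least four. The game is fixed and may be nonlinear. Stability of its own equilibria forces one set of weights to work at every state, however far from equilibrium.

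The same method gives three further characterizations.
\begin{itemize}
\item For $\delta$-passive rules that are also positively correlated, the contraction inequality is needed exactly along improving directions (Theorem~\ref{thm:pc}, for six or more strategies and under Assumption~\ref{as:rot}).
\item For a payoff dynamics model (PDM) with exponentially fading memory, an irreducible stationary game and six or more strategies, weighted $\delta$-antipassivity along periodic inputs is necessary and sufficient for convergence under all $\delta$-passive rules and constant tolls (Theorem~\ref{thm:pdm}).
\item For such PDMs of any size, a Popov-type inequality is necessary and sufficient when the rules are positively correlated and convergence must survive both tolls and duplication of strategies (Theorem~\ref{thm:popov}).
\end{itemize}

The earlier necessity results that we know of in this area concern the other half of the feedback loop. They fix a rule and show that it must be passive if it is to be stable with a family of payoff mechanisms. See \cite{MS}, \cite[Proposition~V.2]{PSM} and, for higher-order replicator dynamics, \cite{AGS}. On the payoff side, later work has supplied more sufficient conditions, based on counterclockwise dissipativity \cite{MCH,JM} and on its combination with $\delta$-passivity \cite{HCJM}. The sufficiency parts of our theorems follow the arguments of \cite{AM,MCH,HCJM}. Our contribution is necessity.

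We obtain the weights from a separating hyperplane. This step is borrowed from the theory of diagonal stability \cite{BBP} and from converse theorems in robust control \cite{MT,Sh,KvS}, where the destabilizing element may be a general operator with memory. Kharitenko and Scherer \cite{KS} construct a static destabilizing nonlinearity for lifted linear systems. Here that element must be a vector field on a simplex, with no additional state. It must be a gradient in the payoff, rest exactly at best responses, and dissipate strictly everywhere else. Theorem~\ref{thm:real} constructs such a field through a prescribed periodic trajectory. The last step of its proof is a first-order case of Gromov's flexibility lemma \cite{Gro,BH}, which we prove in the form needed.

\subsection{Scope of the Results: A Brief Discussion}

The cycling rules are tailored to the game. Our theorems identify what can be concluded from $\delta$-passivity, with or without positive correlation. They do not assert that a particular rule, such as Smith's, cycles whenever the conditions fail. We also leave open the converse of \cite[Corollary~1]{AM} for several populations when one of them has four or fewer strategies.

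\subsection{Outline of the Paper}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:real} states the realization theorem, whose proof is in the Appendix. Section~\ref{sec:main} proves that weighted contractivity is necessary, and Section~\ref{sec:pc} treats positively correlated rules. Both sections end with the mixed autonomy example. Section~\ref{sec:pdm} turns to payoff dynamics.

\section{Model Description}\label{sec:model}

We adopt the setting of \cite{AM}. Population $r\in\{1,\dots,\rho\}$ has $n^r\ge2$ strategies, mass $m^r>0$, and state space
\[
\X^r=\Big\{\xi\in\R^{n^r}_{\ge0}:\ \textstyle\sum_i\xi_i=m^r\Big\}.
\]
Its tangent space $T\X^r$ consists of the vectors with zero sum, and $P^r$ is the orthogonal projection onto $T\X^r$. We write $\X$ and $T\X$ for the products over $r$, and $n=\sum_rn^r$. Interiors are relative. A state $x^r$ is a \emph{best response} to $p^r\in\R^{n^r}$ if it maximizes $\ip{\cdot}{p^r}$ over $\X^r$. Population $r$ is \emph{indifferent} if $P^rp^r=0$. We drop the index $r$ when discussing one population.

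\begin{definition}\label{def:rule} {\bf ($\delta$-passive rule)}
Let $\nu:\X\times\R^n\to T\X$ be locally Lipschitz, with $\nu_i(x,p)\ge0$ whenever $x_i=0$. We call $\nu$ a \emph{$\delta$-passive rule} if $\nu=\nabla_pS$ for a $C^1$ storage function $S\ge0$ such that, with $\sigma:=-\ip{\nabla_xS}{\nu}$,
\begin{itemize}
\item[(i)] $S(x,p)=0$ if $x$ is a best response to $p$;
\item[(ii)] $S(x,p)>0$ and $\sigma(x,p)>0$ otherwise.
\end{itemize}
The rule is \emph{positively correlated} if also $\ip{p}{\nu(x,p)}>0$ in case (ii).
\end{definition}

Along a solution of the EDM $\dot x=\nu(x,p)$ we have
\begin{equation}\label{eq:balance}
\dot S=-\sigma+\ip{\dot x}{\dot p}.
\end{equation}

\begin{remark} {\bf (Relation to \cite{AM})}
Definition~\ref{def:rule} describes the EDMs that are Nash stationary and $\delta$-dissipative with supply rate $\ip{u}{\nu}$ in the sense of \cite[Definitions~3 and~4]{AM}. Indeed, the dissipation inequality there holds for every $u$, which forces $\nu=\nabla_pS$. We read Lipschitz continuity locally, so as to include Smith's rule. Each of these rules is the mean dynamic of a revision protocol: agents switch to strategy $j$ at rate $(\nu_j+C(p)x_j)/m$, where $C(p)$ is large enough to make the rates nonnegative.
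\end{remark}

A \emph{game} is a $C^1$ map $F:\X\to\R^n$. We denote its Jacobian by $J(x)$, and by $J_{rs}(x):T\X^s\to T\X^r$ the derivative of $P^rF^r$ with respect to $x^s$. A \emph{profile} assigns a rule to each population and gives the closed loop
\begin{equation}\label{eq:loop}
\dot x^r=\nu^r\big(x^r,F^r(x)\big),\qquad r=1,\dots,\rho.
\end{equation}
Its rest points form the set $NE(F)$ of Nash equilibria. For $w,\lambda\in\R^\rho$, let $W$ and $\Lambda$ be block diagonal with blocks $w_rI_{n^r}$ and $\lambda_rI_{n^r}$. Inequalities between vectors are entrywise.

\begin{definition} {\bf (Weighted contractive and irreducible games)}
The game $F$ is \emph{weighted contractive} \cite{AM} if, for some $w>0$,
\begin{equation}\label{eq:wc}
\ip{v}{WJ(x)v}\le0,\qquad x\in\X,\ v\in T\X.
\end{equation}
It is \emph{irreducible} if, for each nonempty proper set $I$ of populations, some $P^rF^r$ with $r\in I$ depends on the states of the populations outside $I$.
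\end{definition}

\begin{definition} {\bf (Loops and cycling)}
A \emph{loop} is a smooth map from a circle $\R/T\mathbb{Z}$, $T>0$, into the interior of $\X$. We write $\oint$ for integration over one period. A profile \emph{cycles} if there is a nonempty open set of initial conditions, each of whose closed loop solutions converges to a nonconstant periodic orbit.
\end{definition}

\section{Periodic Trajectories and a Realization Theorem}\label{sec:real}

By \eqref{eq:balance}, a population can move periodically only if it receives positive supply over a period. We show that, under a mild geometric condition, this is the only constraint.

\begin{definition} {\bf (Regular pair)}
Let $\bar x$ be a loop of one population, and let $\bar p$ be a $C^1$ payoff signal with the same period. The pair $(\bar x,\bar p)$ is \emph{regular} if there is a subspace $Z\subset T\X$ such that the orthogonal projection of $\bar x$ onto $Z$ is an embedding of the circle and $P\bar p(t)\notin Z$ for all $t$.
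\end{definition}

The loop of a regular pair is embedded. It thus has a tubular neighborhood with smooth coordinates $(\tau,y)$ in which $\bar x(t)=(t,0)$. Let $V$ be the vector field given in these coordinates by
\begin{equation}\label{eq:V}
\dot\tau=1,\qquad\dot y=-y.
\end{equation}

\begin{theorem}\label{thm:real}
Let $(\bar x,\bar p)$ be a regular pair. There is a $\delta$-passive rule with $\nu(\bar x(t),\bar p(t))=\dot{\bar x}(t)$ for all $t$ if and only if
\begin{equation}\label{eq:supply}
\oint\ip{\dot{\bar x}}{\dot{\bar p}}\,dt>0.
\end{equation}
There is a positively correlated one if and only if, in addition,
\begin{equation}\label{eq:improve}
\ip{\dot{\bar x}(t)}{\bar p(t)}>0\quad\text{for all }t.
\end{equation}
In both cases the rule can be chosen so that $\nu(x,p)=V(x)$ in a neighborhood of the curve $(\bar x,\bar p)$.
\end{theorem}

Necessity follows from Definition~\ref{def:rule} and \eqref{eq:balance}, since $\dot{\bar x}\ne0$. The construction is in the Appendix. We next give a test for regularity and close the feedback loop.

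\begin{lemma}\label{lem:reg}
Suppose that $P\bar p$ never vanishes and that $\bar x$ projects to an embedding in a subspace of codimension $k\ge2$ in $T\X$. Then $(\bar x,\bar p)$ is regular.
\end{lemma}

\begin{proof}
Write the subspace as the kernel of a linear surjection $M:T\X\to\R^k$. The linear maps that annihilate $P\bar p(t)$ for some $t$ form a $C^1$ one-parameter family of subspaces of codimension $k$, hence a null set. Choose a map outside this set and close to $M$, and let $Z$ be its kernel. The projection onto $Z$ is still an embedding, because embeddings of the circle are $C^1$ open.
\end{proof}

\begin{corollary}\label{cor:cycle}
Let $\bar x$ be a loop in $\X$ and let $\bar p=F(\bar x)$. If each pair $(\bar x^r,\bar p^r)$ is regular and satisfies \eqref{eq:supply}, then some profile of $\delta$-passive rules cycles. If each also satisfies \eqref{eq:improve}, the rules can be taken positively correlated.
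\end{corollary}

\begin{proof}
Take the rules from Theorem~\ref{thm:real}. By \eqref{eq:V}, a solution of the decoupled equations $\dot x^r=V^r(x^r)$ that starts close to $\bar x(0)$ stays close to $\bar x(t)$ for all $t\ge0$. Its payoffs then stay close to $\bar p(t)$, so it solves \eqref{eq:loop}. Each $x^r(t)$ approaches a time shift of $\bar x^r(t)$.
\end{proof}

\section{Necessity of Weighted Contractivity}\label{sec:main}

When the social state passes through $x$ with velocity $v$, population $r$ receives supply at the rate
\[
g_r(x,v):=\ip{v^r}{(J(x)v)^r}.
\]
There may be no single pair $(x,v)$ at which all these rates are positive. A population can, however, store supply received at one state and spend it at another. This is why the weights in \eqref{eq:wc} cannot be allowed to depend on $x$.

\begin{lemma}\label{lem:alt}
Let $\mathcal C\subset\X\times T\X$ be nonempty and invariant under positive scaling of $v$. Then either some nonzero $w\ge0$ satisfies $\ip{v}{WJ(x)v}\le0$ on $\mathcal C$, or there are finitely many $(x_j,v_j)\in\mathcal C$ with
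\begin{equation}\label{eq:witness}
\sum_jg_r(x_j,v_j)>0,\qquad r=1,\dots,\rho.
\end{equation}
Moreover, if \eqref{eq:witness} holds and a loop $y$ passes through each $x_j$ with velocity $v_j$, then some orientation-preserving reparametrization $\bar x$ of $y$, with $\bar p=F(\bar x)$, satisfies \eqref{eq:supply} in every population.
\end{lemma}

\begin{proof}
Consider the convex cone generated by the vectors $g(x,v)\in\R^\rho$, $(x,v)\in\mathcal C$. If it misses the open positive orthant, a separating hyperplane gives $w$. Otherwise \eqref{eq:witness} holds once the coefficients are absorbed into the $v_j$.

Let $y(u_j)=x_j$ and $y'(u_j)=v_j$. For a smooth periodic function $\alpha>0$, put $\bar x(t)=y(u(t))$ with $\dot u=\alpha(u)$. Then
\[
\oint g_r(\bar x,\dot{\bar x})\,dt=\oint\alpha(u)\,g_r(y(u),y'(u))\,du.
\]
The right side is positive for all $r$ when $\alpha$ approximates the sum of unit masses at the $u_j$.
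\end{proof}

We call $F$ \emph{nondegenerate} if the set of interior states at which some population is indifferent has Hausdorff dimension less than $\dim\X-1$. If all $n^r\ge3$, the coarea formula shows that $F+c$ is nondegenerate for almost every $c\in\R^n$.

\begin{theorem}\label{thm:main}
Suppose that either
\begin{itemize}
\item[(a)] $\rho=1$ and $n\ge4$, or
\item[(b)] $n^r\ge5$ for all $r$, and $F$ is irreducible and nondegenerate.
\end{itemize}
Then $NE(F)$ is GAS for every profile of $\delta$-passive rules if and only if $F$ is weighted contractive. If $F$ is not weighted contractive, some such profile cycles.
\end{theorem}

\begin{proof}
Sufficiency is \cite[Corollary~1]{AM}. Suppose that $F$ is not weighted contractive. It is enough to find a loop to which Corollary~\ref{cor:cycle} applies, since a nonconstant periodic orbit is disjoint from $NE(F)$.

\emph{Case (a).} We have $g(x,v)>0$ on a nonempty open set of pairs with $x$ interior. The map $PF$ cannot vanish on an open set of these $x$. We can therefore choose such a pair with $PF(x)\ne0$ and with $v$ not parallel to $PF(x)$. As $\dim T\X\ge3$, there is a plane $Z=\operatorname{span}\{v,u\}$ in $T\X$ that does not contain $PF(x)$. For small $\epsilon>0$, the ellipse
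\[
\bar x(t)=x+\epsilon v\cos t+\epsilon^2u\sin t
\]
gives a regular pair, with supply $\epsilon^2(\pi g(x,v)+o(1))>0$.

\emph{Case (b).} We first exclude a nonzero $w\ge0$ in \eqref{eq:wc}. Such a $w$ would have a zero entry. Let $w_r>0=w_s$, and insert $v=u+\theta u'$, where $u$ is supported on population $r$ and $u'$ on population $s$. The result is affine in $\theta\in\R$ and nonpositive, so $J_{rs}(x)=0$ for all $x$. Taking $I$ to be the support of $w$ contradicts irreducibility.

Lemma~\ref{lem:alt} thus provides pairs satisfying \eqref{eq:witness}. Fix a plane in each $T\X^r$, with orthogonal projection $\pi^r$. After a small perturbation, the $x_j$ are interior and, for each $r$, the points $\pi^rx_j^r$ are distinct and the vectors $\pi^rv_j^r$ are nonzero.

Fix distinct parameter values $u_j$ on a circle. The open polygon $\pi^r(\operatorname{int}\X^r)$ contains a smooth embedded closed curve that passes through $\pi^rx^r_j$ at $u_j$ with velocity $\pi^rv^r_j$. Indeed, the diffeomorphisms of the polygon act transitively on lists of nonzero tangent vectors at distinct points. Lift this curve to a loop $y^r$ with $y^r(u_j)=x_j^r$ and $(y^r)'(u_j)=v_j^r$. Such lifts exist locally, and a partition of unity joins them because the fibers of $\pi^r$ in $\operatorname{int}\X^r$ are convex.

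Reparametrize $y=(y^1,\dots,y^\rho)$ by Lemma~\ref{lem:alt}. Let $\mathcal Z$ be the set of interior states at which some population is indifferent. The translations in $T\X$ that make the loop meet $\mathcal Z$ form a Lipschitz image of the product of $\mathcal Z$ with an interval. By nondegeneracy they form a null set. A small translation therefore moves the loop off $\mathcal Z$, while preserving \eqref{eq:supply} and the embedded projections. The planes have codimension $n^r-3\ge2$, so every pair is regular by Lemma~\ref{lem:reg}.
\end{proof}

\begin{remark} {\bf (Three strategies are not enough)}
Let $\rho=1$, $m=1$ and $F(x)=(2+\varphi(x_1),0,0)$. Here $\varphi$ is smooth, $|\varphi|\le1$, $\varphi$ vanishes near $1$, and $\varphi'>0$ somewhere in $(0,1)$. This game is not contractive, and its only Nash equilibrium is the vertex $e_1$. For any $\delta$-passive rule, $S(x,F(x))$ is a strict Lyapunov function near $e_1$. There is no periodic orbit, as it would enclose an interior rest point. By the Poincar\'e--Bendixson theorem every limit set contains $e_1$, so $e_1$ is GAS. Thus the bound $n\ge4$ in case (a) is sharp.
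\end{remark}

\begin{remark} {\bf (A potential does not help)}
The game $F(x)=x+2e_1$, with $m=1$ and $n\ge4$, has a potential and a strictly dominant strategy. By Theorem~\ref{thm:main}, some $\delta$-passive rule nevertheless cycles in it. That rule cannot be positively correlated, since it would then increase the potential. Hence Nash stationarity and $\delta$-passivity do not imply positive correlation, although the familiar examples have all three properties \cite{JM}.
\end{remark}

\subsection{Example: Mixed Autonomy With Road-Dependent Headways}\label{sec:mixed}

Let autonomous vehicles ($r=1$) and regular vehicles ($r=2$) choose among $L$ parallel roads, with payoffs
\begin{equation}\label{eq:mixed}
F^1_\ell(x)=F^2_\ell(x)=-\Phi_\ell(\mu_\ell x^1_\ell+x^2_\ell),\qquad\ell=1,\dots,L.
\end{equation}
The delays $\Phi_\ell$ are $C^1$ with $\Phi_\ell'>0$, and $\mu_\ell>0$. In \cite[Section~IV-A]{AM} all $\mu_\ell$ are equal.

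\begin{corollary}
Let $L\ge5$. The Nash set of \eqref{eq:mixed} is GAS for every profile of $\delta$-passive rules if and only if $\mu_1=\dots=\mu_L$.
\end{corollary}

\begin{proof}
Put $D=\operatorname{diag}(\Phi'_\ell)$ and $M=\operatorname{diag}(\mu_\ell)$. All four blocks $J_{rs}$ are negative definite. The game is therefore irreducible, and its interior indifference set is empty or a submanifold of codimension $L-1$. With $\omega=w_1/w_2$ and $u=\omega v^1+v^2$,
\begin{equation}\label{eq:form}
\ip{v}{WJv}=-w_2\ip{u}{Du}-w_2\ip{u}{D(M-\omega I)v^1}.
\end{equation}
This is nonpositive for all tangent $u$ and $v^1$ exactly when the last term vanishes identically. Taking $u=e_i-e_j$ and $v^1=e_i-e_k$, with $i,j,k$ distinct, shows that this means $\mu_i=\omega$ for all $i$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Positively Correlated Rules}\label{sec:pc}

Under positive correlation, the velocity in \eqref{eq:loop} lies in the cone of \emph{improving directions}
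\[
C(x):=\{v\in T\X:\ \text{for each $r$, either } v^r=0\text{ or }\ip{v^r}{F^r(x)}>0\}.
\]
We call $v$ \emph{strictly improving} if the inequality holds for every $r$. In a potential game no loop is strictly improving, and convergence needs no contractivity. The following assumption excludes integrable situations of this kind.

Let $H(x)=\{v\in T\X:\ip{v^r}{F^r(x)}=0\text{ for all }r\}$. Let $U$ be the set of interior states $x$ at which no population is indifferent and no nonzero $\lambda\ge0$ makes the bilinear form $\ip{u}{\Lambda J(x)v}$ symmetric on $H(x)$.

\begin{assumption}\label{as:rot} {\bf (Nonintegrability and coupling)}
The set $U$ is connected and dense in $\X$. For each nonempty proper set $I$ of populations, there are $r\in I$ and $s\notin I$ such that $J_{rs}$ has rank at least two at some state.
\end{assumption}

\begin{theorem}\label{thm:pc}
Let $n^r\ge6$ for all $r$, and let Assumption~\ref{as:rot} hold. Then $NE(F)$ is GAS for every profile of positively correlated $\delta$-passive rules if and only if, for some $w>0$,
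\begin{equation}\label{eq:cone}
\ip{v}{WJ(x)v}\le0,\qquad x\in\X,\ v\in C(x).
\end{equation}
If there is no such $w$, some such profile cycles.
\end{theorem}

\begin{proof}
If \eqref{eq:cone} holds, then by \eqref{eq:balance} the derivative of $\sum_rw_rS^r(x^r,F^r(x))$ is at most $-\sum_rw_r\sigma^r$. This function is therefore a strict Lyapunov function for $NE(F)$. Suppose from now on that no $w>0$ satisfies \eqref{eq:cone}.

\emph{Step 1: finitely many witnesses.} Apply Lemma~\ref{lem:alt} to the set $\mathcal C$ of pairs with $x\in U$ and $v$ strictly improving. Suppose that it yields a nonzero $w\ge0$. Every pair in \eqref{eq:cone} is a limit of pairs in $\mathcal C$: take $x_k\to x$ in $U$, and replace each zero component $v^r$ by $P^rF^r(x_k)/k$. So $w$ satisfies \eqref{eq:cone}, and it must have a zero entry.

By Assumption~\ref{as:rot}, there are $r,s$ with $w_r>0=w_s$ and a state $x\in U$ with $\operatorname{rank}J_{rs}(x)\ge2$. By continuity, the inequality holds at $x$ for $v=u+\theta u'$ and all $\theta\in\R$, where $u\in C(x)$ is supported on $r$ and $u'\in H(x)$ is supported on $s$. It follows that $J_{rs}(x)$ vanishes on a hyperplane, which is a contradiction. Hence there are pairs $(x_j,v_j)\in\mathcal C$ satisfying \eqref{eq:witness}.

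\emph{Step 2: a strictly improving loop through each $x\in U$.} We use the bracket motion familiar from nonholonomic control. Write $J=J(x)$. The vectors
\[
\big(\ip{v^r}{(Ju)^r}-\ip{u^r}{(Jv)^r}\big)_{r=1}^\rho,\qquad u,v\in H(x),
\]
span a subspace that is orthogonal to no nonzero $\lambda\ge0$. By separation, this subspace meets the open positive orthant. Distinct harmonics are orthogonal, so some finite sum $\gamma(t)=\sum_k(a_k\cos kt+b_k\sin kt)$, with $a_k,b_k\in H(x)$, satisfies
\[
d_r:=\frac1{2\pi}\oint\ip{\dot\gamma^r}{(J\gamma)^r}\,dt>0\quad\text{for all }r.
\]
Subtract a constant so that $\gamma(0)=0$. Define periodic functions $\beta_r$ by $\beta_r(0)=0$ and $\dot\beta_r=d_r-\ip{\dot\gamma^r}{(J\gamma)^r}$. Choose $e^r\in T\X^r$ with $\ip{e^r}{F^r(x)}=1$. For small $\epsilon>0$, the loop $y^r=x^r+\epsilon\gamma^r+\epsilon^2\beta_re^r$ satisfies, uniformly in $t$,
\[
\ip{\dot y^r}{F^r(y)}=\epsilon^2(d_r+o(1))>0.
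\]

\emph{Step 3: one loop through all witnesses.} Write $x\prec x'$ if a nontrivial polygonal path in $\operatorname{int}\X$ leads from $x$ to $x'$ and is strictly improving along each of its closed segments. This relation is transitive and open. Inscribing a fine polygon in the loop of Step~2 gives $x\prec x$ for $x\in U$. The condition $x\prec x'\prec x$ thus partitions $U$ into relatively open classes. As $U$ is connected, $x\prec x'$ for all $x,x'\in U$.

By openness, we can join short segments centered at the $x_j$, with velocities $v_j$, into a closed strictly improving polygon. Mollification preserves strict improvement, because the new velocities near a corner are convex combinations of the two old ones. Reparametrize the resulting loop by Lemma~\ref{lem:alt}.

Finally, fix a three-dimensional subspace of each $T\X^r$. Embeddings of the circle in $\R^3$ are $C^1$ dense \cite{Hir}, so a small perturbation makes all the projections embeddings while preserving \eqref{eq:supply} and \eqref{eq:improve}. By \eqref{eq:improve}, no population is ever indifferent. The subspaces have codimension $n^r-4\ge2$, so Lemma~\ref{lem:reg} and Corollary~\ref{cor:cycle} apply.
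\end{proof}

For most normal form games, positive correlation does not enlarge the class of stable games in the two cases below.

\begin{corollary}
Let each population have at least six strategies. For almost every matrix game $F(x)=Ax$, the Nash set is GAS under all positively correlated $\delta$-passive rules if and only if $F$ is contractive. The same holds, with weighted contractivity, for almost every bimatrix game $F(x)=(Ax^2,Bx^1)$ that has an interior equilibrium.
\end{corollary}

\begin{proof}
A bilinear form that vanishes on a product of two hyperplanes has rank at most two. For almost every $A$, the matrix $P(A-A^T)P$ has rank at least four and $PAP$ is invertible on $T\X$. For almost every $(A,B)$, the matrix $P^1(\lambda_1A-\lambda_2B^T)P^2$ has rank at least three for all $\lambda\ne0$, because rank at most two is a condition of codimension at least nine. In both cases $U$ is the interior of $\X$ minus at most two affine subspaces of codimension at least two, and Assumption~\ref{as:rot} holds.

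If $\rho=1$ and $x\in U$, then $C(x)\cup-C(x)$ is dense in $T\X$, so \eqref{eq:cone} is equivalent to \eqref{eq:wc}. Almost every bimatrix game with an interior equilibrium has $n^1=n^2$ and invertible blocks $J_{12}$, $J_{21}$. Given $v\in T\X$, there is then a state near the equilibrium with $P^rF^r(x)=\epsilon v^r$ for both $r$ and some $\epsilon>0$. Thus $v\in C(x)$, and the two conditions agree because $J$ is constant.
\end{proof}

\subsection{Example: Mixed Autonomy With Positively Correlated Drivers}

\begin{corollary}
If $L\ge6$ and the $\mu_\ell$ in \eqref{eq:mixed} are distinct, however close, then some profile of positively correlated $\delta$-passive rules cycles.
\end{corollary}

\begin{proof}
At an interior state without indifference, $H(x)=H_0\times H_0$, where $H_0$ has codimension two in $\R^L$. For $\lambda\ne0$, the matrix $D(\lambda_1I-\lambda_2M)$ has rank at least $L-1\ge5$. Its bilinear form therefore does not vanish on $H_0\times H_0$. This says that $\Lambda J$ is not symmetric on $H(x)$. Together with the facts in Section~\ref{sec:mixed}, it gives Assumption~\ref{as:rot}. By \eqref{eq:form}, it also shows that for each $w>0$ the form $\ip{v}{WJv}$ takes positive values on $H(x)$, which lies in the closure of $C(x)$. Hence \eqref{eq:cone} fails.
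\end{proof}

\section{Dynamical Models for Payoff}\label{sec:pdm}

We now let the payoffs be generated by a PDM with a constant \emph{toll} $c\in\R^n$:
\begin{equation}\label{eq:pdm}
\dot q=f(q,x),\qquad p=h(q,x)+c,\qquad q\in\R^o.
\end{equation}

\begin{assumption}\label{as:fm} {\bf (Exponentially fading memory)}
The map $f$ is Lipschitz. The map $h$ is $C^1$, and its Jacobian is locally Lipschitz in $q$, uniformly in $x$. There are $C,\alpha>0$ such that solutions driven by any two continuous inputs in $\X$ satisfy
\begin{equation}\label{eq:fm}
|q(t)-\tilde q(t)|\le Ce^{-\alpha t}|q(0)-\tilde q(0)|+C\max_{[0,t]}|x-\tilde x|.
\end{equation}
\end{assumption}

This covers stable linear filters and the smoothing dynamics of \cite{AM}. By \eqref{eq:fm} and the contraction principle, each periodic input has a unique periodic response. These responses are uniformly bounded and depend continuously on the input in the uniform norm. A constant input $x$ gives an equilibrium $q^*(x)$, and $F(x)=h(q^*(x),x)$ is the \emph{stationary game}, which need only be continuous here.

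Corollary~\ref{cor:cycle} remains valid when $\bar p$ is the periodic payoff response to $\bar x$. Indeed, \eqref{eq:fm} keeps the payoffs close to $\bar p$ when $q$ starts close to its periodic response. For a loop $\bar x$, define
\[
A_r(\bar x)=\oint\ip{\dot{\bar x}^r}{\dot{\bar p}^r}\,dt,\qquad B_r(\bar x)=\oint\ip{\dot{\bar x}^r}{\bar p^r}\,dt.
\]
Both are independent of $c$ and continuous under $C^1$ perturbations of $\bar x$. We consider the condition
\begin{equation}\label{eq:popov}
\sum_r\big(w_rA_r(\bar x)+\lambda_rB_r(\bar x)\big)\le0\quad\text{for every loop }\bar x.
\end{equation}
With $\lambda=0$, it is what one obtains by integrating the weighted storage inequality of \cite[Theorem~2]{AM} over a period. With $w=0$, it is a weighted, periodic form of counterclockwise dissipativity \cite{MCH}.

\begin{theorem}\label{thm:pdm}
Let Assumption~\ref{as:fm} hold, let the stationary game be irreducible, and let $n^r\ge6$ for all $r$. If \eqref{eq:popov} holds with $\lambda=0$ and some $w>0$, then the set of closed loop rest points is globally attractive for every toll and every profile of $\delta$-passive rules. Otherwise, for almost every toll, some such profile cycles.
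\end{theorem}

A \emph{duplication} of the PDM replaces each strategy by one or more copies. The PDM is driven by the total mass on the copies, and each copy receives the payoff of the original. Tolls are added afterwards and may differ between copies.

\begin{theorem}\label{thm:popov}
Let Assumption~\ref{as:fm} hold and let the stationary game be irreducible. If \eqref{eq:popov} holds for some $w,\lambda\ge0$ with $w+\lambda>0$, then the set of closed loop rest points is globally attractive for every duplication, every toll, and every profile of positively correlated $\delta$-passive rules. Otherwise some such profile cycles, for a suitable toll, once three extra copies of one strategy are added to each population.
\end{theorem}

\begin{remark} {\bf (Frequency domain form)}
For a stable linear PDM with transfer matrix $G(s)$, Parseval's identity turns \eqref{eq:popov} into
\[
\operatorname{Re}\,v^*(\omega W-j\Lambda)G(j\omega)v\le0,\qquad\omega>0,\quad v\in T\X+jT\X.
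\]
In the setting of Theorem~\ref{thm:popov}, diagonal Popov multipliers thus give an exact test.
\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:pdm} and \ref{thm:popov}]
For Theorem~\ref{thm:pdm}, set $\lambda=0$ and omit the $B_r$ in Steps~1--3.

\emph{Step 1: sufficiency.} Duplication preserves Assumption~\ref{as:fm} and \eqref{eq:popov}, so we may ignore it. By mollifying and shrinking toward an interior point, \eqref{eq:popov} extends to Lipschitz periodic inputs in $\X$.

Along a closed loop solution, $q$, $p$, $\dot x$ and $\dot p$ are bounded. Close the path $x|_{[0,t_1]}$ by a straight segment traversed in unit time. On $[0,t_1]$, the periodic response to this input differs from $q$ by $O(e^{-\alpha t})$, uniformly in $t_1$. The same is then true of $p$ and $\dot p$. Hence \eqref{eq:popov} bounds $\int_0^{t_1}\ip{\dot x}{W\dot p+\Lambda p}\,dt$ from above, uniformly in $t_1$. By \eqref{eq:balance},
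\[
\int_0^\infty\sum_r\big(w_r\sigma^r+\lambda_r\ip{p^r}{\nu^r}\big)\,dt<\infty.
\]
The integrand is a continuous nonnegative function of $(x,p)$ that vanishes only where $\nu=0$. Barbalat's lemma and compactness give $\dot x\to0$. Applying \eqref{eq:fm} on long windows gives $q-q^*(x)\to0$. Every limit point is therefore a rest point.

\emph{Step 2: any nonzero $(w,\lambda)\ge0$ satisfying \eqref{eq:popov} has $w+\lambda>0$.} Let $I$ be the support of $w+\lambda$. Take a loop whose components in $I$ are constant. For one $r\in I$, add $\epsilon y$ to its $r$th component, where $y$ is smooth and periodic with values in $T\X^r$. Divide \eqref{eq:popov} by $\epsilon$ and let $\epsilon\to0$ from both sides. We obtain
\[
\oint\ip{\dot y}{w_r\dot{\bar p}^r+\lambda_r\bar p^r}\,dt=0\quad\text{for all such }y.
\]
So $P^r(w_r\dot{\bar p}^r+\lambda_r\bar p^r)$ is constant, and by periodicity so is $P^r\bar p^r$. Now let the loop dwell for a long time at each of two states that agree on $I$. By \eqref{eq:fm}, $P^rF^r$ has the same value at both. Irreducibility forces $I=\{1,\dots,\rho\}$.

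\emph{Step 3: a loop with all integrals positive.} Suppose that the required multipliers do not exist. By Step~2 and separation, there are finitely many loops $y_j$ and coefficients $N_j>0$ with $\sum_jN_j(A,B)(y_j)>0$. We may take the $N_j$ to be integers. Form a loop that runs through each $y_j$ exactly $kN_j$ times, with fixed smooth connecting arcs in between. During the $j$th block, the response approaches that of $y_j$ exponentially. The integrals of the new loop are therefore $k\sum_jN_j(A,B)(y_j)+O(1)$. For large $k$ we obtain a loop $y$ with all $A_r(y)>0$ and all $B_r(y)>0$. Let $\bar p$ be its response for $c=0$.

\emph{Step 4: cycles for Theorem~\ref{thm:pdm}.} Perturb $y$, and with it $\bar p$, so that each $y^r$ projects to an embedding in a three-dimensional subspace of $T\X^r$. For $c$ outside a null set, no $P^r(\bar p^r+c^r)$ ever vanishes. Lemma~\ref{lem:reg} and Corollary~\ref{cor:cycle} apply.

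\emph{Step 5: cycles for Theorem~\ref{thm:popov}.} Replace the first strategy of population $r$ by four copies, and let $\hat y^r$ divide $y^r_1$ equally among them. Let $u_0^r,u_1^r,u_2^r$ be an orthonormal basis of the zero-sum vectors supported on the copies. Since $B_r(y)>0$, there is a smooth periodic $\beta_r$ with $\dot\beta_r+\ip{\dot y^r}{\bar p^r}>0$ at all times. Let $T$ be the period of $y$, and for large $K$ set
\[
c^r=Ku_0^r,\qquad\bar x^r=\hat y^r+\frac1K\Big(\beta_ru_0^r+u_1^r\cos\frac{2\pi t}T+u_2^r\sin\frac{2\pi t}T\Big).
\]
The PDM still receives the input $y$. The supply to population $r$ is $A_r(y)>0$, and the left side of \eqref{eq:improve} equals $\dot\beta_r+\ip{\dot y^r}{\bar p^r}>0$. The pair is regular with $Z=(u_0^r)^\perp$, since the projection of $\bar x^r$ has a circle as a component and the payoff has component $K$ along $u_0^r$. Corollary~\ref{cor:cycle} applies.
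\end{proof}

\section{Conclusion}

Weighted contractivity was introduced in \cite{AM} as a sufficient condition for stability. For irreducible, nondegenerate games with at least five strategies per population, we showed that it describes exactly the games whose Nash set is GAS under all $\delta$-passive rules. The reason is that such rules can follow any regular periodic trajectory that their energy balance allows. Under the assumptions stated, the same fact gave exact conditions for positively correlated rules and for payoff dynamics with fading memory. In these settings, a stability guarantee for further payoff mechanisms must use more information about how agents revise their strategies. The corresponding question for a narrower family, such as impartial pairwise comparison rules, is not answered here.

\appendices
\section{Proof of Theorem~\ref{thm:real}}

All functions constructed below depend on $p$ only through $Pp$. We therefore take $p$ and $\bar p$ in $T\X$ and compute gradients in $T\X$. Let $\Gamma$ be the curve $(\bar x,\bar p)$, and let $\bar\sigma>0$ be the mean of $\ip{\dot{\bar x}}{\dot{\bar p}}$. Choose a periodic $C^1$ function $s\ge1$ with
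\begin{equation}\label{eq:s}
\dot s=\ip{\dot{\bar x}}{\dot{\bar p}}-\bar\sigma.
\end{equation}
We first construct a storage function that takes the values $s(t)$ on $\Gamma$. We then turn its gradient along $\Gamma$ without changing these values.

\subsection{A storage function with prescribed values}

\begin{lemma}\label{lem:base}
There is a positively correlated $\delta$-passive rule $\nu_0$, with storage function $S_0$, such that on $\Gamma$ we have $S_0=s$ and the vectors $\nu_0$ and $\dot{\bar x}$ are linearly independent.
\end{lemma}

\begin{proof}
We start from Smith's rule $\nu_*=\nabla_pS_*$ \cite{Smi,HS}. Its storage function is
\[
S_*(x,p)=\sum_ix_i\gamma_i(p),\qquad\gamma_i(p)=\tfrac12\sum_j[p_j-p_i]_+^2.
\]
This function is convex in $p$ and vanishes exactly at best responses. If $p_j>p_i$, then $\gamma_i-\gamma_j\ge\frac12(p_j-p_i)^2$. By H\"older's inequality, there is thus a constant $c_*>0$ with
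\begin{equation}\label{eq:cubic}
\sigma_*=\sum_{i,j}x_i[p_j-p_i]_+(\gamma_i-\gamma_j)\ge\tfrac12\sum_{i,j}x_i[p_j-p_i]_+^3\ge c_*|\nu_*|^3.
\end{equation}
Also, $S_*(\bar x(t),p)\ge a|p|^2$ for $p\in T\X$, where $a=\frac n2\min_{i,t}\bar x_i(t)>0$.

\emph{Step 1: a family of candidates.} Split each $b\in T\X$ as $b=b'+b''$, with $b'\perp Z$ and $b''\in Z$. Let $z$ be the projection of $x$ onto $Z$. Write $b_i''$ and $z_i$ for coordinates in an orthonormal basis of $Z$, and note that $|z_i|\le m$. For $c_0,k>0$ and $0<\epsilon\le1$, define
\begin{equation}\label{eq:Psi}
\Psi(x,p,k)=\min_{b\in T\X}\Big\{c_0S_*(x,p-b)+\frac k2|b'|^2+\frac\epsilon2\sum_i\big(2m(b''_i)^2-z_ib''_i|b''_i|\big)\Big\}.
\end{equation}
A small $\epsilon$ makes motion along $Z$ slow, which will allow $k$ to depend on $z$.

The objective in \eqref{eq:Psi} is $C^1$ and strongly convex in $b$, and its gradient in $b$ is locally Lipschitz in all variables. The minimizer, still denoted $b$, is therefore unique and locally Lipschitz. The function $\Psi$ is $C^1$, and its derivatives are those of the objective at the minimizer. In $k$, it is nondecreasing and concave, with $\partial_k\Psi=|b'|^2/2$.

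\emph{Step 2: matching the values.} By regularity, $\bar p'$ never vanishes. For $k_+=2c_0a$ we have
\[
\Psi(\bar x,\bar p,k_+)\ge c_0a\min_{b'}\big(|\bar p'-b'|^2+|b'|^2\big)=\tfrac12c_0a|\bar p'|^2.
\]
Fix $c_0$ so large that this is at least $s+1$ at all times. On the other hand, the choice $b=\bar p$ gives
\[
\Psi(\bar x,\bar p,k)\le\tfrac12\big(k|\bar p'|^2+3m\epsilon|\bar p''|^2\big).
\]
Fix $k_-\in(0,k_+)$ so that this is less than $1$ for $k=k_-$ and all small $\epsilon$.

For each $t$ there is then $k(t)\in(k_-,k_+)$ with $\Psi(\bar x(t),\bar p(t),k(t))=s(t)$. At any such solution, concavity gives
\begin{equation}\label{eq:lower}
|b'|^2/2=\partial_k\Psi\ge1/k_+.
\end{equation}
So $k(t)$ is unique, periodic and $C^1$. The inequality $c_0a|\bar p-b|^2\le s$ bounds $b$ along $\Gamma$ independently of $\epsilon$. It follows that $\nabla_x\Psi$ and $\nabla_p\Psi$ are bounded there independently of $\epsilon$, and by \eqref{eq:lower} so is $\dot k$.

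The projected curve $\bar z(t)$ is embedded in $Z$. Let $\vartheta$ be a smooth map from a neighborhood of it to the circle, with $\vartheta(\bar z(t))=t$. Let $\chi_0$ be a smooth cutoff, supported in that neighborhood and equal to $1$ on the curve. Put
\[
\kappa(z)=\chi_0(z)\,k(\vartheta(z))+(1-\chi_0(z))\,k_+,\qquad S_0(x,p)=\Psi(x,p,\kappa(z)).
\]
Then $S_0=s$ on $\Gamma$. Moreover, $k_-\le\kappa\le k_+$, and $\nabla\kappa$ is bounded independently of $\epsilon$.

\emph{Step 3: the properties of a rule.} We have $\nu_0:=\nabla_pS_0=c_0\nu_*(x,p-b)$. Hence $\nu_0$ is locally Lipschitz and satisfies the boundary condition of Definition~\ref{def:rule}. The value $S_0$ is zero exactly when $b=0$ and $S_*(x,p)=0$, that is, at best responses. It is positively homogeneous of degree two in $p$, so $\ip{p}{\nu_0}=2S_0$. This gives positive correlation and shows that $\nu_0\ne0$ away from best responses.

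The optimality conditions in \eqref{eq:Psi} are
\begin{equation}\label{eq:foc}
\nu_0'=\kappa b',\qquad\nu_{0,i}''=\epsilon\big(2mb_i''-z_i|b_i''|\big).
\end{equation}
In particular, $\nu''_{0,i}$ has the sign of $b_i''$, and $|\nu''_{0,i}|\le3m\epsilon|b_i''|$. Differentiating $S_0$ in $x$ and using \eqref{eq:cubic}, we find that for all $(x,p)$,
\begin{align*}
\sigma_0&=c_0^2\,\sigma_*(x,p-b)-\frac{|\nu_0'|^2}{2\kappa^2}\ip{\nabla\kappa}{\nu_0''}+\frac\epsilon2\sum_i(b''_i)^2|\nu''_{0,i}|\\
&\ge c_1|\nu_0|^3-c_2|\nu_0|^2|\nu_0''|+\frac{c_3}\epsilon|\nu_0''|^3,
\end{align*}
where $c_1,c_2,c_3>0$ do not depend on $\epsilon$. For small $\epsilon$, Young's inequality gives $\sigma_0\ge\frac12c_1|\nu_0|^3$. Thus $\nu_0$ is a $\delta$-passive rule.

Finally, \eqref{eq:lower} and \eqref{eq:foc} show that on $\Gamma$ we have $|\nu_0'|\ge k_-\sqrt{2/k_+}$ and $|\nu_0''|=O(\epsilon)$. The projection of $\dot{\bar x}$ onto $Z$ is bounded away from zero. For small $\epsilon$, the vectors $\nu_0$ and $\dot{\bar x}$ are therefore independent.
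\end{proof}

\subsection{Turning the gradient along the curve}

Call a function $S$, defined near $\Gamma$, \emph{good} if it is $C^1$, its gradient $\nabla_pS$ is locally Lipschitz, $S=s$ on $\Gamma$, and on $\Gamma$
\begin{equation}\label{eq:open}
\ip{\nabla_xS}{\nabla_pS}<0,\qquad\ip{p}{\nabla_pS}>0.
\end{equation}
Here and below, the second inequality is required only when \eqref{eq:improve} is assumed.

The function $S_0$ is good. With $\tau=\tau(x)$ as in \eqref{eq:V}, so is
\[
S_1(x,p)=s(\tau)+\ip{V(x)}{p-\bar p(\tau)}.
\]
Indeed, $\nabla_pS_1=V$, which equals $\dot{\bar x}$ on $\Gamma$. Differentiating $S_1=s$ along $\Gamma$ and using \eqref{eq:s} gives $\ip{\nabla_xS_1}{\dot{\bar x}}=-\bar\sigma$.

By the independence in Lemma~\ref{lem:base}, there is a smooth periodic $u(t)\in T\X$ with $\ip{u}{\dot{\bar x}}=0$ and $\ip{u}{\nu_0}>0$ on $\Gamma$. Put $R(x)=\ip{u(\tau)}{x-\bar x(\tau)}$. On $\Gamma$ we have $R=0$ and $\nabla_xR=u$. Hence $S_0-KR$ is good for every $K\ge0$.

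For $\theta\in[0,1]$, consider $S=(1-\theta)S_0+\theta S_1-KR$. The second inequality in \eqref{eq:open}, when required, holds by convexity. On $\Gamma$,
\[
-\ip{\nabla_xS}{\nabla_pS}=d(\theta,t)+K(1-\theta)\ip{u}{\nu_0},
\]
where $d$ is continuous, does not depend on $K$, and satisfies $d(1,t)=\bar\sigma$. The right side is positive for $\theta$ near $1$, whatever $K\ge0$ is. It is positive for the remaining $\theta$ if $K$ is large. Fix such a $K$.

We have obtained a piecewise affine path of good functions that runs from $S_0$, through $S_0-KR$, to $S_1-KR$. The gradient in $p$ of the last function is $V$.

\subsection{Localizing the change}

It remains to carry out this path inside a small neighborhood of $\Gamma$, by the flexibility argument of \cite{Gro,BH}. As $(x,p)$ ranges over $\Gamma$ and $S$ over the path, the triples $(x,p,\nabla S(x,p))$ form a compact set $\mathcal K$ on which \eqref{eq:open} holds. Choose $\eta>0$ so that \eqref{eq:open} holds for all triples within distance $2\eta$ of $\mathcal K$.

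Let $\xi(x,p)=(x-\bar x(\tau),\,p-\bar p(\tau))$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. For small $\varrho>0$, put $\chi_\varrho=\chi(|\xi|^2/\varrho^2)$ in the tubular neighborhood and extend it by zero. This function is $C^1$, and $\nabla_p\chi_\varrho$ is Lipschitz. It is supported within distance $\varrho$ of $\Gamma$, and $|\nabla\chi_\varrho|\le C_1/\varrho$ with $C_1$ independent of $\varrho$.

Choose functions $G_0=S_0,G_1,\dots,G_N=S_1-KR$ along the path such that, on $\Gamma$,
\[
|\nabla(G_{j+1}-G_j)|<\eta':=\eta/(1+C_1).
\]
Suppose that $S^{(j)}$ is the storage function of a rule of the required type and equals $G_j$ near $\Gamma$. This is true of $S^{(0)}=S_0$. Set
\[
S^{(j+1)}=S^{(j)}+\chi_\varrho\,(G_{j+1}-G_j).
\]
Take $\varrho$ so small that the following hold within distance $\varrho$ of $\Gamma$:
\begin{itemize}
\item $x$ is interior and $p\ne0$, so $x$ is not a best response to $p$;
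\item $S^{(j)}=G_j>0$ and $G_{j+1}>0$;
\item $(x,p,\nabla G_j)$ is within $\eta$ of $\mathcal K$;
\item $|\nabla(G_{j+1}-G_j)|\le\eta'$.
\end{itemize}
The difference $G_{j+1}-G_j$ vanishes on $\Gamma$, so its absolute value is at most $\eta'\varrho$ in this neighborhood. Hence
\[
|\nabla S^{(j+1)}-\nabla G_j|\le\eta'+C_1\eta'=\eta.
\]
It follows that $S^{(j+1)}$ is positive and satisfies \eqref{eq:open} throughout the neighborhood. Elsewhere it coincides with $S^{(j)}$. It is $C^1$, its gradient in $p$ is locally Lipschitz, and it equals $G_{j+1}$ near $\Gamma$.

By induction, $\nu=\nabla_pS^{(N)}$ is a $\delta$-passive rule that equals $V$ near $\Gamma$, and it is positively correlated when \eqref{eq:improve} holds. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Sand} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{PMS} S. Park, N. C. Martins, and J. S. Shamma, ``Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria,'' arXiv:1903.02018.

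\bibitem{HS} J. Hofbauer and W. H. Sandholm, ``Stable games and their dynamics,'' \emph{J. Econ. Theory}, vol. 144, pp. 1665--1693, 2009.

\bibitem{FS} M. J. Fox and J. S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol. 4, pp. 561--583, 2013.

\bibitem{AM} M. Arcak and N. C. Martins, ``Dissipativity tools for convergence to Nash equilibria in population games,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 8, pp. 39--50, 2021; arXiv:2005.03797.

\bibitem{MH} N. Mehr and R. Horowitz, ``How will the presence of autonomous vehicles affect the equilibrium state of traffic networks?'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, 2020.

\bibitem{MS} M. A. Mabrok and J. S. Shamma, ``Passivity analysis of higher order evolutionary dynamics and population games,'' in \emph{Proc. IEEE CDC}, 2016, pp. 6129--6134.

\bibitem{PSM} S. Park, J. S. Shamma, and N. C. Martins, ``Passivity and evolutionary game dynamics,'' in \emph{Proc. IEEE CDC}, 2018, pp. 3553--3560; arXiv:1803.07744.

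\bibitem{AGS} H. Abdelraouf, V. Gupta, and J. S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308.

\bibitem{MCH} N. C. Martins, J. Cert\'orio, and M. S. Hankins, ``Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning,'' arXiv:2408.00647.

\bibitem{JM} T. Jeng and N. C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086.

\bibitem{HCJM} M. S. Hankins, J. Cert\'orio, T. Jeng, and N. C. Martins, ``Nash equilibrium learning in large populations with first-order payoff modifications,'' arXiv:2504.16222.

\bibitem{BBP} G. P. Barker, A. Berman, and R. J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol. 5, pp. 249--256, 1978.

\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, pp. 301--319, 1993.

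\bibitem{Sh} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, pp. 714--724, 1994.

\bibitem{KvS} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148.

\bibitem{KS} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992.

\bibitem{Gro} M. Gromov, \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{BH} C. B\"ar and B. Hanke, ``Local flexibility for open partial differential relations,'' \emph{Comm. Pure Appl. Math.}, vol. 75, pp. 1377--1415, 2022.

\bibitem{Hir} M. W. Hirsch, \emph{Differential Topology}. Springer, 1976.

\bibitem{Smi} M. J. Smith, ``The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov,'' \emph{Transp. Sci.}, vol. 18, pp. 245--252, 1984.

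\end{thebibliography}

\end{document}
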